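\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Al}{\mathrm{Al}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Low Temperature Makes InfoNCE Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings learned with InfoNCE look Gaussian, and many methods rely on this. Existing explanations assume that alignment does not compete with uniformity. We determine when the unmodified population loss forces Gaussian structure, for arbitrary data and augmentations. Let the temperature $\tau$ and the dimension $d$ satisfy $\tau\to0$ and $d\tau\to\infty$. We prove that all asymptotically optimal encoders have Gaussian projections in a random basis if and only if the augmentation operator is non-compact on every invariant set. This condition says that infinitely many features survive augmentation. Alignment then converges to an explicit plateau. Neither requirement on $\tau$ can be dropped, so high dimension alone does not produce Gaussianity. A non-asymptotic version holds uniformly over all data distributions: optimal encoders with a positive margin are nearly Gaussian at every temperature in $[1/d,1]$ outside a set of bounded logarithmic length. We also give a bound for any network whose last layer is stationary. The main tool is a rate-distortion decomposition, which shows that coarse structure in an embedding costs essentially as much uniformity as it gains in alignment.
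\end{abstract}

\section{Introduction}

The InfoNCE loss \citep{oord} pulls two views of a sample together and pushes unrelated samples apart \citep{wangisola}. The embeddings it produces pass normality tests that supervised embeddings fail \citep{betser}. The repulsive term alone would explain this, because it is minimized by the uniform law on the sphere, whose projections are nearly Gaussian. The attractive term, however, favors the few features that augmentation disturbs least, and these need not be Gaussian at all. \emph{When does the full objective force a Gaussian distribution?}

The answer matters because the Gaussian model is already in use. It underlies likelihood scores for embeddings \citep{whitened} and closed-form descriptions of what contrastive networks learn \citep{torralba}. \citet{betser} derive it in two ways. The first holds alignment fixed at a plateau and minimizes only the repulsive term. The second adds a regularizer and assumes that uniformly distributed encoders asymptotically attain the maximal-correlation bound on alignment. Both hypotheses remove the competition between the two terms.

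We analyze that competition and find that temperature decides it. Measured in units of cosine similarity, a component of the embedding with energy $A$ gains at most $A$ in alignment. If the component can be described with $R$ nats, it costs at least $A-\tau R$ in uniformity. At low temperature such coarse components earn almost nothing, and their share of the unit norm is better spent on fine detail. Our \textbf{main contributions} are:

\begin{itemize}
\item \textbf{A necessary and sufficient condition.} In the window $1/d\ll\tau\ll1$, all asymptotically optimal encoders are Gaussian exactly when the augmentations preserve fine detail. The alignment plateau follows, with an explicit height (Theorem~\ref{thm:main}).
\item \textbf{A sharp window.} The statement fails at either end of the window. At fixed temperature, Gaussianity fails as soon as some centered representation aligns better than fine detail does (Theorem~\ref{thm:window}).
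\item \textbf{Finite dimension and temperature.} A quantitative bound holds for all data, has the optimal order in $\tau$, and gives Gaussianity at most temperatures (Theorem~\ref{thm:finite}, Corollary~\ref{cor:most}).
\item \textbf{Trained networks.} A complementary bound replaces global optimality by stationarity of the last layer and two measurable statistics (Theorem~\ref{thm:net}).
\end{itemize}

\section{Related Work}

\paragraph{Minimizers of InfoNCE.}
The optimum is known when perfect alignment and uniformity are jointly attainable \citep{wangisola}, and when the similarity matches the law of positive pairs \citep{oord,zimmermann}. \citet{cai} obtain a Gibbs law for a fixed alignment potential. \citet{haochen} and \citet{johnson} relate contrastive learning to the spectrum of the positive-pair operator. \citet{wangliu} observe that lowering the temperature improves uniformity. We optimize both terms together, with no model for the data.

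\paragraph{Gaussian structure.}
The closest work is \citet{betser}, whose setting and question we adopt. \citet{torralba} solve a surrogate loss that agrees with InfoNCE when the embedding is Gaussian. \citet{lejepa} impose Gaussianity with a regularizer, and \citet{zhao} use such a regularizer to bound the InfoNCE gap to the perfectly aligned uniform law. \citet{ahnouch} stress that a cosine loss leaves the norms of embeddings undetermined. We therefore study normalized embeddings.

\paragraph{Projections and decompositions of measures.}
Typical projections of a random unit vector are Gaussian exactly when independent copies are nearly orthogonal \citep{sudakov,df,dumbgen}. Lemma~\ref{lem:proj} is a quantitative form of this known fact, and our task is to derive near-orthogonality from the loss. The idea of revealing a little information to remove large covariance directions comes from correlation rounding and entropy-efficient decompositions \citep{raghavendra,eldan,elalaoui}. Definition~\ref{def:diffuse} is an averaged transport-entropy condition in the spirit of \citet{bobkov}. The new step is to show how such a decomposition interacts with both terms of InfoNCE.

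\section{Setup}

\paragraph{Data and views.}
A base sample $X_0$ is passed twice, independently, through an augmentation channel, giving views $X,Y$ in a standard Borel space $\mathcal X$. As in \citet{betser}, their common law $p$ is nonatomic. For square-integrable, vector-valued $g$, put
\[
Tg(x)=\E[g(Y)\mid X=x],\qquad
\Al(g)=\E[g(X)\cdot g(Y)]=\E\big|\E[g(X)\mid X_0]\big|^2 .
\]
The \emph{augmentation operator} $T$ is self-adjoint on $L^2(p)$ and $0\preceq T\preceq I$. Its norm on mean-zero functions is the mildness parameter $\eta_2$ of \citet{betser}.

An \emph{encoder} is a measurable map $f:\mathcal X\to\Sph^{d-1}$, $d\ge2$. A \emph{feature map} is a measurable map $g$ into the closed unit ball of a Euclidean space of any finite dimension. Write $K_g(x,y)=g(x)\cdot g(y)$ and $\Sigma_g=\E[g(X)g(X)^\top]$. With $\|\cdot\|$ the operator norm, every feature map satisfies
\begin{equation}\label{eq:basic}
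|\E g|^2\le\|\Sigma_g\|,\qquad
\|\Sigma_g\|^2\le\operatorname{tr}\Sigma_g^2=\iint K_g^2\,dp\,dp\le\|\Sigma_g\|.
\end{equation}
The symbol $\oplus$ denotes concatenation. The constants $c,C>0$ are absolute unless they carry subscripts.

\paragraph{Population InfoNCE.}
For a temperature $\tau\in(0,1]$ and a feature map $g$, let
\[
\psi_g(x)=\tau\log\int e^{K_g(x,y)/\tau}p(dy),\qquad
m_g(x)=g(x)\cdot Tg(x)-\psi_g(x).
\]
The \emph{margin} $m_g(x)$ compares the positives of the anchor $x$ with the soft maximum of its negatives. Set
\[
\Psi_\tau(g)=\E\psi_g(X),\qquad
J_\tau(g)=\E m_g(X)=\Al(g)-\Psi_\tau(g),\qquad
M_d(\tau)=\sup_{f:\mathcal X\to\Sph^{d-1}}J_\tau(f).
\]
The population InfoNCE loss of an encoder is exactly $\mathcal L_\tau(f)=-J_\tau(f)/\tau$. Jensen's inequality gives $\Psi_\tau(g)\ge|\E g|^2$, and constant encoders have $J_\tau=0$, so $0\le M_d(\tau)\le1$.

Given $(d_n,\tau_n)$, we call encoders $f_n$ into $\Sph^{d_n-1}$ \emph{asymptotically optimal} if $M_{d_n}(\tau_n)-J_{\tau_n}(f_n)\to0$. This allows an excess loss of $o(1/\tau_n)$ and includes exact minimizers.

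\paragraph{Gaussianity.}
The loss is invariant under rotations, so we look at coordinates in a random basis. For $k\le d$, let $\Theta$ consist of $k$ rows of a Haar orthogonal matrix and let $t\sim\mathcal N(0,I_k)$. We use the normality statistic of \citet{epps}:
\[
\Delta_k(f)^2=\E_{\Theta,t}\Big|\E_X e^{i\sqrt d\;t\cdot\Theta f(X)}-e^{-|t|^2/2}\Big|^2 .
\]
A sequence with $d_n\to\infty$ is \emph{asymptotically Gaussian} if $\Delta_k(f_n)\to0$ for every $k$. Equivalently, the law of $\sqrt{d_n}\,\Theta f_n(X)$ \emph{given} $\Theta$ converges weakly to $\mathcal N(0,I_k)$, in probability.

\begin{lemma}[Projections]\label{lem:proj}
Every encoder satisfies
$c_k\|\Sigma_f\|-C_kd^{-1/2}\le\Delta_k(f)\le C_k\|\Sigma_f\|^{1/2}$.
Hence a sequence with $d_n\to\infty$ is asymptotically Gaussian if and only if $\|\Sigma_{f_n}\|\to0$.
\end{lemma}

The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

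\subsection{Alignment profile}

The best alignment available to representations with no dominant direction is
\begin{equation}\label{eq:plateau}
\Lambda_0=\lim_{s\downarrow0}\ \sup\{\Al(g):\ g\text{ a feature map},\ \|\Sigma_g\|\le s\}\ \le\ \eta_2 .
\end{equation}
We also need a version of $\Lambda_0$ at finite scale. An \emph{observation} is a random variable $W$, with values in a standard Borel space, obtained from $X$ through a Markov kernel.

\begin{definition}\label{def:diffuse}
A feature map $g$ is \emph{$\kappa$-diffuse} if
$\E|\E[g(X)\mid W]|^2\le\kappa\,(1+I(X;W))$ for every observation $W$.
The \emph{alignment profile} $\Lambda(\kappa)$ is the supremum of $\Al(g)$ over such maps.
\end{definition}

\begin{lemma}[Diffuse maps]\label{lem:diffuse}
If $g$ is $\kappa$-diffuse, then $\|\Sigma_g\|\le3\kappa$ and $\Psi_\tau(g)\le\tau+\kappa/(4\tau)$. Conversely, a feature map with $\|\Sigma_g\|\le e^{-2/\kappa}$ is $\kappa$-diffuse. Consequently $\Lambda(\kappa)\downarrow\Lambda_0$ as $\kappa\downarrow0$.
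\end{lemma}

\begin{lemma}[Dimension reduction]\label{lem:jl}
For every feature map $g$ and all $d,\tau$, some encoder $f$ into $\Sph^{d-1}$ has
$J_\tau(f)\ge J_\tau(g)-C\big(d^{-1/2}+(d\tau)^{-1}\big)$.
If $g$ equals a fixed unit vector on a set $S$, then $f$ can be taken constant on $S$.
\end{lemma}

Since $2d^{-1/2}\le\tau+(d\tau)^{-1}$, these two lemmas give, for every $\kappa>0$,
\begin{equation}\label{eq:lower}
M_d(\tau)\ \ge\ \Lambda(\kappa)-\frac{\kappa}{4\tau}-C\Big(\tau+\frac1{d\tau}\Big).
\end{equation}

\subsection{Augmentations that preserve detail}

\begin{lemma}[Fine detail]\label{lem:detail}
For a measurable set $S\subseteq\mathcal X$, the following are equivalent.
\begin{enumerate}
\item[(i)] The operator $T:L^\infty(S)\to L^2(p)$ is not compact.
\item[(ii)] There are functions $|\xi_j|\le\mathbf 1_S$ tending weakly to $0$ in $L^2(p)$, with $\inf_j\Al(\xi_j)>0$.
\item[(iii)] There are feature maps $h_j$ vanishing off $S$, with $\|\Sigma_{h_j}\|\to0$ and $\inf_j\Al(h_j)>0$.
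\end{enumerate}
\end{lemma}

\begin{definition}
A set $S$ is \emph{invariant} if $\mathbf 1_S(X)=\mathbf 1_S(Y)$ almost surely. The channel \emph{preserves detail} if (i)--(iii) hold for every invariant $S$ with $p(S)>0$.
\end{definition}

If all invariant sets have measure $0$ or $1$, for instance if $\eta_2<1$, the condition is simply $\Lambda_0>0$. The surviving details may be only weakly correlated between views, and may be present in only a small part of the data.

\paragraph{Example.}
Suppose augmentations are drawn from a countable family of deterministic maps, such as crops, flips and masks on a pixel grid. Then $\Pr(X=Y\in S)>0$ whenever $p(S)>0$. Split $\mathcal X$ into $j$ cells of equal mass, and let $h_j$ be $\mathbf 1_S$ times the one-hot code of the cell. Then $\|\Sigma_{h_j}\|\le1/j$ and $\Al(h_j)\ge\Pr(X=Y\in S)$, so the channel preserves detail. In contrast, $T$ is compact when $(X,Y)$ has a density with respect to $p\otimes p$, as with additive Gaussian noise in a fixed input dimension. Section~\ref{sec:finite} covers these channels too.

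\section{Gaussianity from InfoNCE}

We follow two routes. The \emph{variational route} (Sections~\ref{sec:exchange}--\ref{sec:finite}) compares a nearly optimal encoder with a competitor built from it. The \emph{stationary route} (Section~\ref{sec:net}) uses only the gradient with respect to the last layer.

\subsection{Exchanging coarse structure for detail}\label{sec:exchange}

Given an observation $W$, apply its kernel independently to each view. The \emph{extended views} $\tilde X=(X,W)$ and $\tilde Y$ are again conditionally i.i.d.\ given $X_0$. Thus $T$ and $\Al$ are defined for functions of $\tilde X$, and $0\preceq T\preceq I$ still holds. Moreover $\Al(g)=\Al(\E[g\mid X])$.

\begin{proposition}[Exchange inequality]\label{prop:key}
Let $f$ be any encoder, let $\eps\in(0,1]$, and put $\kappa=\tau/\eps^2$. There is an observation $W$ with the following properties. Write
\[
a=\E[f(X)\mid W],\quad b=f(X)-a,\quad A=\E|a|^2,\quad
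\En=\tfrac12\E|a(\tilde X)-a(\tilde Y)|^2,\quad R=I(X;W).
\]
Then $R\le A/\kappa$ and $\|\Sigma_f\|\le A+3\kappa$. For $h=b$, and for every $\kappa/(1+R)$-diffuse feature map $h$,
\begin{equation}\label{eq:key}
\frac{\En^2}{A}+\Al(|a|\,h)\ \le\ \Lambda(25\kappa)-J_\tau(f)+4\eps A+14\sqrt{\kappa A},
\end{equation}
where $0/0=0$.
\end{proposition}

The proof is in Appendix~\ref{app:key}. Here $a$ is the coarse part of the embedding, and it contains every large eigenvalue of $\Sigma_f$. When the right side of \eqref{eq:key} is small, the coarse part must be almost invariant under augmentation. It must also vanish wherever any detail $h$ could use the norm that it occupies.

\subsection{Gaussian projections at low temperature}

\begin{theorem}[Characterization]\label{thm:main}
Fix any data distribution and augmentation channel, and let $\tau_n\to0$ and $d_n\tau_n\to\infty$. Then $M_{d_n}(\tau_n)\to\Lambda_0$, and the following are equivalent.
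\begin{enumerate}
\item[(a)] The channel preserves detail.
\item[(b)] Every asymptotically optimal sequence of encoders is asymptotically Gaussian.
\end{enumerate}
If they hold, every such sequence has $\Al(f_n)\to\Lambda_0>0$. If they fail, some asymptotically optimal sequence maps a fixed set of positive mass to a single point.
\end{theorem}

\begin{proof}
\emph{Step 1: the optimal value.} Take $\eps_n=\tau_n^{1/4}$, so that $\kappa_n=\tau_n^{1/2}$. By \eqref{eq:key} with $h=0$,
\[
M_{d_n}(\tau_n)\le\Lambda(25\kappa_n)+4\eps_n+14\sqrt{\kappa_n}\longrightarrow\Lambda_0 .
\]
The matching lower bound is \eqref{eq:lower} with $\kappa=\tau_n^2$.

\emph{Step 2: a persistent coarse part gives an invariant set.} Assume (a), and let $f_n$ be asymptotically optimal. Apply Proposition~\ref{prop:key} to $f_n$ with $\eps_n$. By Step 1, the right side $r_n$ of \eqref{eq:key} tends to $0$. As $A_n\le1$, this gives $\En_n\to0$. By Lemma~\ref{lem:proj}, (b) follows once we show $A_n\to0$.

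Suppose instead that $A_n\ge A_*>0$ along a subsequence. Put $\omega_n=\E[\,|a_n|\mid X]$, a function on $\mathcal X$ with values in $[0,1]$. Then
\[
\E\omega_n^2\ge(\E|a_n|)^2\ge A_*^2,\qquad
\E\big(\omega_n(X)-\omega_n(Y)\big)^2\le2\En_n .
\]
Along a further subsequence, $\omega_n^2$ converges weakly in $L^2(p)$ to some $w\ge0$ with $\E w>0$. Since $\|T\omega_n^2-\omega_n^2\|_2\le2\sqrt{2\En_n}\to0$, we have $Tw=w$, and therefore $w(X)=w(Y)$ almost surely. For some $s>0$, the set $S=\{w\ge s\}$ is invariant and has positive mass.

\emph{Step 3: detail on that set gives a contradiction.} Take $h_j$ as in Lemma~\ref{lem:detail}(iii) for this $S$. Passing to a subsequence, the bounded functions $h_j\cdot Th_j$ converge weakly to some $\chi$. Fix $n$. For all large $j$, Lemma~\ref{lem:diffuse} shows that $h_j$ is admissible in \eqref{eq:key}. Hence
\begin{align*}
r_n\ge\Al(\omega_nh_j)
&=\E[\omega_n^2\,h_j\cdot Th_j]-\tfrac12\E\big[(\omega_n(X)-\omega_n(Y))^2K_{h_j}(X,Y)\big]\\
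&\ge\E[\omega_n^2\,h_j\cdot Th_j]-\En_n .
\end{align*}
Letting $j\to\infty$ and then $n\to\infty$ gives $\E[w\chi]\le0$. But $w(X)=w(Y)$ and $h_j$ vanishes off $S$, so
\[
\E[w\,h_j\cdot Th_j]=s\,\Al(h_j)+\Al\big(\sqrt{(w-s)_+}\;h_j\big)\ge s\inf_i\Al(h_i)>0 .
\]
Thus $\E[w\chi]>0$, a contradiction. This proves (b).

Now \eqref{eq:plateau} gives $\limsup\Al(f_n)\le\Lambda_0$, while $\Al(f_n)\ge J_{\tau_n}(f_n)\to\Lambda_0$. Condition (a) with $S=\mathcal X$ gives $\Lambda_0>0$.

\emph{Step 4: necessity.} Suppose Lemma~\ref{lem:detail}(iii) fails for an invariant $S$ with $p(S)>0$. Choose feature maps $g_n$ with $\|\Sigma_{g_n}\|\le e^{-2/\tau_n}$ and $\Al(g_n)\to\Lambda_0$. By invariance, $\Al(g_n)=\Al(\mathbf 1_Sg_n)+\Al(\mathbf 1_{S^c}g_n)$. The first term tends to $0$ because (iii) fails. So the feature map $g_n'=\mathbf 1_S\oplus\mathbf 1_{S^c}g_n$ has $\Al(g_n')\to p(S)+\Lambda_0$.

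On $S$ we have $\psi_{g_n'}\le1$. For $x\notin S$, the bound $e^{u/\tau}\le1+|u|e^{1/\tau}$, valid for $|u|\le1$, gives
$\psi_{g_n'}(x)\le\tau_ne^{1/\tau_n}\int|K_{g_n}(x,y)|\,p(dy)$.
By \eqref{eq:basic}, $\Psi_{\tau_n}(g_n')\le p(S)+\tau_n$, and so $J_{\tau_n}(g_n')\ge\Lambda_0-o(1)$. Lemma~\ref{lem:jl} yields asymptotically optimal encoders that are constant on $S$. They have $\|\Sigma_{f_n}\|\ge p(S)$, so (b) fails.
\end{proof}

Thus an alignment plateau, which \citet{betser} assume, is a consequence of optimality in this regime. If the unnormalized outputs also have norms tending to $r_0$ in probability, Slutsky's theorem gives them the limit $\mathcal N(0,r_0^2I_k)$, as in that paper.

To describe what happens outside the window, let
$\Lambda_*=\sup_g\big(\Al(g)-|\E g|^2\big)$,
where $g$ ranges over all feature maps. Then $\Lambda_0\le\Lambda_*\le\eta_2$.

\begin{theorem}[The window is sharp]\label{thm:window}
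Fix the data and the channel, and let $d_n\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $\inf_n\tau_n>0$. If $\Lambda_*>\Lambda_0$, no asymptotically optimal sequence is asymptotically Gaussian. If $\Lambda_*=\Lambda_0>0$, every one is.
\item[(b)] Suppose $d_n\tau_n\le D$, and put $c_D=\max_{0<t<1}\big[t+\frac D2\log(1-t^2)\big]>0$. If $\Lambda_0<c_D$, no asymptotically optimal sequence is asymptotically Gaussian.
\end{enumerate}
Consequently, statement (b) of Theorem~\ref{thm:main} holds for all detail-preserving channels if and only if $\tau_n\to0$ and $d_n\tau_n\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:window}. Part (a) settles the fixed-temperature regime of \citet{betser}; in the one remaining case, $\Lambda_*=0$, constant encoders are optimal. Their assumption that uniform encoders asymptotically attain alignment $\eta_2$ forces $\Lambda_0=\Lambda_*=\eta_2$. Theorem~\ref{thm:main} needs neither equality.

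\subsection{Gaussian projections at finite dimension and temperature}\label{sec:finite}

We now give bounds whose constants do not depend on the data or the channel. They ask that the encoder tell positives from negatives.

\begin{definition}
Let $\gamma\in(0,1]$ and $\delta\ge0$. An encoder is \emph{$(\gamma,\delta)$-discriminative} at temperature $\tau$ if $\Pr(m_f(X)<\gamma)\le\delta$, or if $(1-\eta_2)J_\tau(f)\ge\gamma$.
\end{definition}

The second alternative involves the encoder only through the value of its loss, and permits $\delta=0$.

\begin{theorem}[Non-asymptotic bound]\label{thm:finite}
There is $C_\gamma=O(\gamma^{-16})$ such that, for all data, channels, $d$ and $\tau$, every $(\gamma,\delta)$-discriminative encoder satisfies
\[
\|\Sigma_f\|\ \le\ 2\delta+C_\gamma\Big[\tau+\big(\Lambda(C_\gamma\tau)-J_\tau(f)\big)_+\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. By \eqref{eq:lower}, the last term is small for a minimizer in the window whenever $\Lambda$ is nearly constant at scales around $\tau$. A bounded monotone function is nearly constant at most scales, which gives the following.

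\begin{corollary}[Most temperatures, for all data]\label{cor:most}
Let $\gamma,\eps\in(0,1]$. For every data distribution, channel and $d$, there is a set $\mathcal B\subseteq[1/d,1]$ with
\[
\int_{\mathcal B}\frac{d\tau}{\tau}\le\frac{C'_\gamma}{\eps}\log\frac2\eps
\]
and the following property. If $\tau\in[1/d,1]\setminus\mathcal B$, every $(\gamma,\delta)$-discriminative encoder with $\mathcal L_\tau(f)\le\inf\mathcal L_\tau+1$ satisfies $\Delta_k(f)\le C_k\sqrt{2\delta+\eps}$.
\end{corollary}

\begin{proof}
For $s\in(0,1)$, let $\mathcal B$ contain those $\tau\in[1/d,1]$ for which $\tau>s$, or $d\tau<1/s$, or $\Lambda(C_\gamma\tau)-\Lambda(s\tau)>s$. Since $\Lambda$ is nondecreasing with values in $[0,1]$,
\[
\int_0^\infty\big(\Lambda(C_\gamma\tau)-\Lambda(s\tau)\big)\frac{d\tau}\tau\le\log\frac{C_\gamma}{s}.
\]
So $\mathcal B$ has logarithmic length at most $2\log(1/s)+s^{-1}\log(C_\gamma/s)$. Off $\mathcal B$, \eqref{eq:lower} with $\kappa=s\tau$ gives $J_\tau(f)\ge M_d(\tau)-\tau\ge\Lambda(C_\gamma\tau)-Cs$. Take $s=c\eps/C_\gamma$ and apply Theorem~\ref{thm:finite} and Lemma~\ref{lem:proj}.
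\end{proof}

The whole interval has logarithmic length $\log d$, while the bound on $\mathcal B$ does not depend on $d$.

\subsection{Gaussian projections for trained networks}\label{sec:net}

Call an encoder $f$ \emph{stationary} if, for every unit vector $e$, the loss of
$(I+see^\top)f/|(I+see^\top)f|$ has derivative zero at $s=0$. This holds for any architecture that ends in a linear layer followed by normalization, once the population gradient of that layer vanishes.

Let $q(x,y)=e^{(K_f(x,y)-\psi_f(x))/\tau}$. Then $Q=q\cdot(p\otimes p)$ is the law of an anchor $X$ and a negative $X^-$ drawn with softmax weights. Define
\[
\theta(x)=f(x)\cdot Tf(x)-\int K_f(x,y)\,\frac{q(x,y)+q(y,x)}2\,p(dy),\qquad
H=\frac{\E[\psi_f(X^-)-\psi_f(X)]}{\tau}.
\]
The function $\theta$ is a symmetrized margin. The number $H$ is the relative entropy of $Q$ with respect to its transpose. It measures hubness \citep{hubs}: how much more crowded the neighborhood of the selected negative is than that of its anchor. It vanishes when the softmax denominator is constant.

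\begin{theorem}[Stationary networks]\label{thm:net}
If $f$ is stationary and $\theta\ge\gamma>0$ almost everywhere, then
$\|\Sigma_f\|\le\tau(1+\sqrt H)^2/\gamma^2$, and hence $\Delta_k(f)\le C_k\sqrt\tau\,(1+\sqrt H)/\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:net}.

\section{Examples}\label{sec:ex}

\paragraph{One strong factor and many weak ones.}
Let $X_0$ be a sequence of independent fair signs, indexed by $i\ge0$, which the channel flips independently. Fix $0<\lambda<\eta<1$ and $1\le N\le\infty$. Choose the flip probabilities so that the two views have correlation $\eta$ in coordinate $0$, correlation $\lambda$ in coordinates $1\le i\le N$, and correlation $0$ elsewhere.

The Walsh functions diagonalize $T$, and only $1$ and $x_0$ have eigenvalues above $\lambda$. Hence $\eta_2=\eta$ and
\begin{equation}\label{eq:bits}
\Al(g)\le\lambda+|\E g|^2+|\E[x_0g]|^2\le\lambda+2\|\Sigma_g\|,\qquad \Lambda(\kappa)\le\lambda+6\kappa .
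\end{equation}
Put $\ell=\min(N,d-1)$ and $t=\tau(\eta-\lambda)$. Using $\log\cosh u\le u^2/2$, the encoder $\sqrt t\,x_0\oplus\sqrt{(1-t)/\ell}\,(x_1,\dots,x_\ell)$ shows that
\[
M_d(\tau)\ge\lambda+\frac\tau2(\eta-\lambda)^2-\frac1{2\ell\tau}.
\]
Let $f$ have loss within $(\eta-\lambda)^2/4$ of the infimum. Then
\[
\frac{(\eta-\lambda)^2}{8}\,\tau-\frac1{4\ell\tau}\ \le\ \|\Sigma_f\|\ \le\ C_{\lambda,\eta}\Big(\tau+\frac1{\ell\tau}\Big).
\]
The lower bound follows from $J_\tau(f)\le\Al(f)$ and \eqref{eq:bits}. The upper bound is trivial if $\ell\tau<1/\lambda$. Otherwise $J_\tau(f)\ge\lambda/2$, and Theorem~\ref{thm:finite} applies with $\gamma=(1-\eta)\lambda/2$ and $\delta=0$.

For $\ell\gg\tau^{-2}$, the top eigenvalue is therefore of order exactly $\tau$, however large $d$ is. So Theorem~\ref{thm:finite} has the optimal order. For $N=\infty$, the functions $\xi_j=x_j$ show that the channel preserves detail, and $\Lambda_0=\lambda<\eta=\Lambda_*$.

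\paragraph{Classes without detail.}
Let $X_0$ be uniform on $N$ classes. A view keeps the class with probability $1/2$, otherwise redraws it uniformly, and appends independent continuous noise. Then $\eta_2=1/4$. The density $r$ of $(X,Y)$ with respect to $p\otimes p$ equals $(3+N)/4$ within classes and $3/4$ across them. Suppose $d>N$ and $u:=\tau\log(1+N/3)\le1$.

With $q$ as in Section~\ref{sec:net}, $\mathcal L_\tau(f)+I(X;Y)=\iint r\log(r/q)\,dp\,dp\ge0$. The encoder that sends class $i$ to $\sqrt{1-u}\,e_0+\sqrt u\,e_i$ attains equality. So every exact minimizer has $q=r$, and by symmetry $K_f=\tau\log r+\text{const}$ almost everywhere. A constant inner product within a class forces the within-class covariance to vanish. Thus $K_f$ equals $1$ within classes and $1-u$ across them, and $\|\Sigma_f\|\ge1-u$.

For fixed $N$ and $\tau\to0$, all exact minimizers collapse. The hypothesis of Theorem~\ref{thm:main} therefore cannot be dropped even for exact minimizers. For $u=1/2$ and $N\to\infty$, we have $\tau\to0$, $d\tau\to\infty$ and $J_\tau(f)=\tau I(X;Y)\to1/8$, yet $\|\Sigma_f\|\ge1/2$. So exceptional temperatures do occur in Corollary~\ref{cor:most}, even well inside the window.

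\section{Discussion and Conclusion}

The unregularized InfoNCE loss forces Gaussian projections when augmentations preserve fine detail and $1/d\ll\tau\ll1$. Low temperature removes the benefit of coarse structure, and high dimension makes room for the detail that replaces it. This does not make the covariance isotropic. In the first example, the strong factor keeps a direction with second moment of order $\tau\gg1/d$.

Several \emph{limitations} remain. All results concern the population loss and typical projections of normalized embeddings. Optimality is measured against all measurable encoders, which ignores inductive bias \citep{saunshi}. Theorem~\ref{thm:net} applies to restricted architectures, but depends on statistics of the trained network. The necessity in Theorem~\ref{thm:main} concerns asymptotically optimal sequences, and we do not classify exact minimizers for channels that fail to preserve detail. Finally, $C_\gamma$ is far too large for numerical use at practical temperatures.

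\appendix
\section*{Overview}
Appendix~\ref{app:lemmas} proves the four lemmas, and Appendix~\ref{app:key} proves the exchange inequality. Appendices~\ref{app:window}--\ref{app:net} prove Theorems~\ref{thm:window}--\ref{thm:net}. We repeatedly use the Gibbs (Donsker--Varadhan) inequality: for probability measures $\nu,\mu$ and bounded $\varphi$,
\begin{equation}\label{eq:gibbs}
\int\varphi\,d\nu\le\KL(\nu\|\mu)+\log\int e^\varphi\,d\mu ,
\end{equation}
with equality when $d\nu\propto e^\varphi d\mu$.

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:proj}}
Let $\tilde\Delta_k$ be the statistic obtained by replacing $\sqrt d\,\Theta$ with a standard Gaussian $k\times d$ matrix $G$. The characteristic function of $Gf(X)$ has mean $e^{-|t|^2/2}$ over $G$. Computing its variance gives
\[
\tilde\Delta_k^2=\E_t\Big[e^{-|t|^2}\sum_{j\ge1}\frac{|t|^{2j}}{j!}\iint K_f^j\,dp\,dp\Big].
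\]
Each double integral equals $|\E f^{\otimes j}|^2\ge0$. By \eqref{eq:basic} and $|K_f|\le1$, each is at most $\|\Sigma_f\|$, and the one with $j=2$ is at least $\|\Sigma_f\|^2$. Hence $c_k\|\Sigma_f\|\le\tilde\Delta_k\le\|\Sigma_f\|^{1/2}$.

Couple the two matrices by the polar decomposition $G=(GG^\top)^{1/2}\Theta$, whose factors are independent. For a unit vector $u$,
\[
\E|Gu-\sqrt d\,\Theta u|^2\le k\,\E\|GG^\top/d-I_k\|_F^2=k^2(k+1)/d .
\]
By Minkowski's inequality, $|\Delta_k-\tilde\Delta_k|\le k\sqrt{(k+1)/d}$. Finally, $1/d\le\|\Sigma_f\|$. \qed

\subsection{Proof of Lemma~\ref{lem:diffuse}}
Let $\zeta$ be a real random variable with $\E\zeta^2=s>0$. Put $Z=\zeta+\sqrt s\,\xi$, where $\xi$ is an independent standard Gaussian. The Gaussian capacity bound and Cauchy--Schwarz give
\begin{equation}\label{eq:awgn}
I(\zeta;Z)\le\tfrac12\log2,\qquad
\E\big(\E[\zeta\mid Z]\big)^2\ge\frac{(\E\zeta Z)^2}{\E Z^2}=\frac s2 .
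\end{equation}
If $g$ is $\kappa$-diffuse and $\zeta=e\cdot g(X)$ for a unit vector $e$, this gives $s\le(2+\log2)\kappa\le3\kappa$.

Next, given $X=x$, draw $W$ from the law $\nu_x(dy)\propto e^{K_g(x,y)/\tau}p(dy)$. Put $R=I(X;W)$, so that $R\le\E\,\KL(\nu_X\|p)$. The equality case of \eqref{eq:gibbs} gives
\[
\Psi_\tau(g)=\E[g(X)\cdot g(W)]-\tau\,\E\,\KL(\nu_X\|p)
\le\sqrt{\kappa(1+R)}-\tau R\le\tau+\frac\kappa{4\tau}.
\]

For the converse, let $W$ be any observation, and let $X'$ be a conditionally independent copy of $X$ given $W$. By \eqref{eq:gibbs},
\[
\E|\E[g(X)\mid W]|^2=\E K_g(X,X')\le\kappa\Big(I(X;X')+\log\iint e^{K_g/\kappa}\,dp\,dp\Big).
\]
Data processing gives $I(X;X')\le I(X;W)$. By \eqref{eq:basic}, the double integral is at most $1+e^{1/\kappa}\|\Sigma_g\|^{1/2}\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:jl}}
\paragraph{Step 1: lift to a sphere.}
Split $\mathcal X$ into $N$ cells of equal mass, and let $i(x)$ be the cell of $x$. The map $g'=g\oplus\sqrt{1-|g|^2}\,e_{i(x)}$ has unit norm. Its kernel is at least $K_g$, with equality for points in different cells. Hence $\Al(g')\ge\Al(g)$ and $\Psi_\tau(g')\le\Psi_\tau(g)+\tau e^{2/\tau}/N$. Choose $N$ so that the last term is at most $d^{-1/2}$.

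\paragraph{Step 2: project at random.}
Following \citet{jl}, let $f=Gg'/|Gg'|$, where $G$ is a standard Gaussian matrix with $d$ rows. Almost surely, $f$ is defined $p$-almost everywhere. Fix $x,y$ and put $V=|K_f(x,y)-K_{g'}(x,y)|\le2$. Chi-square concentration for the images of $g'(x)$, $g'(y)$ and $g'(x)\pm g'(y)$ gives $\Pr(V>t)\le8e^{-cdt^2}$ for all $t>0$. Therefore
\[
\E_GV\le Cd^{-1/2},\qquad \tau\log\E_Ge^{V/\tau}\le C\big(d^{-1/2}+(d\tau)^{-1}\big).
\]
Moving $\E_G$ inside the logarithm by Jensen's inequality gives $\E_GJ_\tau(f)\ge J_\tau(g')-C(d^{-1/2}+(d\tau)^{-1})$. Some $G$ does at least as well as the average. If $g$ is a fixed unit vector on $S$, then $g'$ and $f$ are constant on $S$. \qed

\subsection{Proof of Lemma~\ref{lem:detail}}
(i)$\Rightarrow$(ii). Choose $|g_j|\le\mathbf 1_S$ such that $(Tg_j)$ has no convergent subsequence. We may assume that $g_j\to g$ weakly. Put $\xi_j=(g_j-g)/2$. Then $\Al(\xi_j)\ge\|T\xi_j\|_2^2$, which is bounded away from $0$ for large $j$.

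(ii)$\Rightarrow$(iii). Pass to a subsequence with $|\E\xi_i\xi_l|\le2^{-l}$ for $i<l$. The absolute row sums of its Gram matrix are at most $2$. So $h_j=j^{-1/2}(\xi_1,\dots,\xi_j)$ has $\|\Sigma_{h_j}\|\le2/j$ and $\Al(h_j)\ge\inf_i\Al(\xi_i)$.

(iii)$\Rightarrow$(i). Suppose the operator is compact, and fix $L\ge1$. Let $\phi_1,\dots,\phi_N$ be a $1/L$-net in $L^2(p)$ of $\{T\phi:|\phi|\le L\mathbf 1_S\}$. Let $h$ be a feature map vanishing off $S$, and put $\zeta=G\cdot h$ for a standard Gaussian vector $G$. Clipping $\zeta$ to $[-L,L]$ gives $\zeta_L$ with $\E_G\|\zeta-\zeta_L\|_2^2\le3/L^2$. Approximating $T\zeta_L$ by the net,
\[
\Al(h)=\E_G\langle\zeta,T\zeta\rangle
\le\sum_i\E_G|\langle\zeta,\phi_i\rangle|+\frac3L
\le\|\Sigma_h\|^{1/2}\sum_i\|\phi_i\|_2+\frac3L .
\]
As $L$ is arbitrary, (iii) fails. \qed

\section{Proof of the exchange inequality}\label{app:key}

Write $U=f(X)$.

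\paragraph{Step 1: a rate-distortion decomposition.}
For an observation $W$, put $F(W)=\E|\E[U\mid W]|^2-\kappa I(X;W)$. A constant observation has $F\ge0$, and always $F\le1$. Choose $W$ with $F(W)\ge\max(0,\sup F-\kappa)$. Then $R\le A/\kappa$.

Let $W'$ be jointly distributed with $(X,W)$. The pair $(W,W')$ is again an observation, so $F(W,W')\le F(W)+\kappa$. By orthogonality and the chain rule, this reads
\begin{equation}\label{eq:res}
\E\big|\E[b\mid W,W']\big|^2\le\kappa\big(1+I(X;W'\mid W)\big).
\end{equation}
Let $e$ be a $W$-measurable vector with $|e|\le1$. Apply \eqref{eq:awgn} to $\zeta=e\cdot b$ and take $W'=Z$. Since $I(X;Z\mid W)\le I(X,W;Z)=I(\zeta;Z)$, we get $\E(e\cdot b)^2\le3\kappa$. Taking $e$ constant and using $\Sigma_f=\E aa^\top+\E bb^\top$ gives $\|\Sigma_f\|\le A+3\kappa$. Taking $e=a/|a|$, with $e=0$ where $a=0$, gives
\begin{equation}\label{eq:ab}
\E(a\cdot b)^2\le3\kappa,\qquad \E|a\cdot b|\le\sqrt{3\kappa A}.
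\end{equation}

\paragraph{Step 2: uniformity pays for the coarse part.}
For any observation $W^*$, let $\iota(W^*)$ be the relative entropy of the conditional law of $X$ with respect to $p$. Its mean is $I(X;W^*)$. Applying \eqref{eq:gibbs} to that conditional law gives, almost surely,
\begin{equation}\label{eq:point}
\psi_f(X)\ge U\cdot\E[U\mid W^*]-\tau\,\iota(W^*).
\end{equation}
Taking expectations, every bounded $W^*$-measurable vector $z$ satisfies
\begin{equation}\label{eq:est}
\Psi_\tau(f)\ge\E|\E[U\mid W^*]|^2-\tau I(X;W^*)\ge2\E[U\cdot z]-\E|z|^2-\tau I(X;W^*).
\end{equation}

The choice $z=a$ does not suffice, because $a$ in one view may be correlated with $b$ in the other. We use further views to charge this cross term to $\Psi_\tau$ as well. Let $\ell=\lceil1/\eps\rceil$, and let $(X,W),(Y_1,W_1),\dots,(Y_\ell,W_\ell)$ be conditionally i.i.d.\ extended views given $X_0$. Put $W^*=(W,W_1,\dots,W_\ell)$. The kernel is applied independently to each view, so
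\[
I(X;W^*)\le I(X,Y_1,\dots,Y_\ell;W^*)\le(\ell+1)R .
\]
Take $z=t\,a(W)+\ell^{-1}\sum_ia(W_i)$. We have $\E[U\cdot a]=A$ and $\Al(a)=A-\En\ge0$. Therefore
\[
\E[U\cdot z]=tA+\langle f,Ta\rangle,\qquad
\E|z|^2=t^2A+2t(A-\En)+\Al(a)+\En/\ell .
\]
Also $2\langle f,Ta\rangle-\Al(a)=\Al(f)-\Al(b)$. With $t=\En/A$, inequality \eqref{eq:est} becomes
\[
\Psi_\tau(f)\ge\Al(f)-\Al(b)+\frac{\En^2}A-\frac\En\ell-\tau(\ell+1)R .
\]
Now $\En/\ell\le\eps A$ and $\tau(\ell+1)R\le(\ell+1)\eps^2A\le3\eps A$. Hence
\begin{equation}\label{eq:cost}
J_\tau(f)+\frac{\En^2}{A}\le\Al(b)+4\eps A .
\end{equation}

\paragraph{Step 3: spend the freed norm on detail.}
Let $g=b\oplus|a|h$, so that $\Al(g)=\Al(b)+\Al(|a|h)$. Since $|b|^2=1-|a|^2-2a\cdot b$, both admissible kinds of $h$ give $|g|^2\le1+4|a\cdot b|\le9$. Let $g^\circ$ be the radial projection of $g$ onto the unit ball. Then $|g-g^\circ|\le2|a\cdot b|$. The function $\bar g=\E[g^\circ\mid X]$ is a feature map, and by \eqref{eq:ab},
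\begin{equation}\label{eq:trunc}
\Al(g)-\Al(\bar g)=\E\big[(g-g^\circ)(\tilde X)\cdot(g+g^\circ)(\tilde Y)\big]\le8\,\E|a\cdot b|\le14\sqrt{\kappa A}.
\end{equation}

We claim that $\bar g$ is $25\kappa$-diffuse. Let $W'$ be an observation with $R'=I(X;W')<\infty$, and draw it independently of $W$ given $X$. Then $\E[\bar g\mid W']=\E[g^\circ\mid W']$ and $I(X;W'\mid W)\le R'$. By \eqref{eq:res},
$\E|\E[b\mid W,W']|^2\le\kappa(1+R')$.
The same bound holds for a $\kappa/(1+R)$-diffuse $h$, because $I(X;W,W')\le R+R'$. As $|a|\le1$ is $W$-measurable,
\[
\big\|\E[\bar g\mid W']\big\|_2\le\big\|\E[g\mid W,W']\big\|_2+\|g-g^\circ\|_2
\le\sqrt{2\kappa(1+R')}+2\sqrt{3\kappa}\le5\sqrt{\kappa(1+R')} .
\]

\paragraph{Step 4: conclude.}
The claim and \eqref{eq:trunc} give $\Al(b)+\Al(|a|h)\le\Lambda(25\kappa)+14\sqrt{\kappa A}$. Adding \eqref{eq:cost} proves \eqref{eq:key}. \qed

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

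\paragraph{Part (a).}
Choose feature maps $h_j$ with $\|\Sigma_{h_j}\|\to0$ and $\Al(h_j)\to\Lambda_0$. For a feature map $g$ and $t\in[0,1]$, put $g_j=\sqrt t\,g\oplus\sqrt{1-t}\,h_j$. By \eqref{eq:basic}, $K_{h_j}\to0$ in $L^2(p\otimes p)$. Together with Hoeffding's lemma, this gives
\[
\lim_j\Psi_\tau(g_j)=\Psi_\tau(\sqrt t\,g)\le t|\E g|^2+\frac{t^2}{2\tau}.
\]
Take $t=\tau(\Lambda_*-\Lambda_0)$, optimize over $g$, and apply Lemma~\ref{lem:jl}:
\begin{equation}\label{eq:fixed}
M_d(\tau)\ge\Lambda_0+\frac\tau2(\Lambda_*-\Lambda_0)^2-C\big(d^{-1/2}+(d\tau)^{-1}\big).
\end{equation}
An asymptotically Gaussian sequence has $\limsup J_{\tau_n}(f_n)\le\limsup\Al(f_n)\le\Lambda_0$, by Lemma~\ref{lem:proj} and \eqref{eq:plateau}. If $\Lambda_*>\Lambda_0$, it cannot be asymptotically optimal.

Now let $\Lambda_*=\Lambda_0>0$, and let $f_n$ be asymptotically optimal. Put $v_n=\E f_n$ and $b_n=f_n-v_n$. Then
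\[
J_{\tau_n}(f_n)=\Al(b_n)-\big(\Psi_{\tau_n}(f_n)-|v_n|^2\big),\qquad \Al(b_n)\le\Lambda_* .
\]
So \eqref{eq:fixed} forces $\Al(b_n)\to\Lambda_0$ and $\Psi_{\tau_n}(f_n)-|v_n|^2\to0$. For $|\zeta|\le1$ and $\tau\in[\tau_0,1]$, Taylor's formula gives $\tau\log\E e^{\zeta/\tau}\ge\E\zeta+c_{\tau_0}\operatorname{Var}\zeta$. Applying this for each anchor gives
$\operatorname{tr}\Sigma_{b_n}^2\le\operatorname{tr}(\Sigma_{b_n}\Sigma_{f_n})\to0$.

In particular $v_n\cdot b_n\to0$ in $L^2$. The map $\sqrt{1+|v_n|^2}\,b_n$ has squared norm at most $1+4|v_n\cdot b_n|$. It is therefore within $o(1)$ in $L^2$ of its radial projection onto the unit ball, a feature map with $\|\Sigma\|\to0$. By \eqref{eq:plateau}, $\limsup(1+|v_n|^2)\Al(b_n)\le\Lambda_0$. Hence $|v_n|\to0$, and $\|\Sigma_{f_n}\|\le|v_n|^2+\|\Sigma_{b_n}\|\to0$.

\paragraph{Part (b).}
The uniform law minimizes $\int\log\int e^{u\cdot v/\tau}\mu(dv)\,\mu(du)$ over probability measures $\mu$ on $\Sph^{d-1}$ \citep[Theorem~1 and Appendix~A]{wangisola}. Let $u_1$ be a coordinate of a uniform point on the sphere. For fixed $t\in(0,1)$, $d^{-1}\log\Pr(u_1\ge t)\to\frac12\log(1-t^2)$. If $d\tau\le D$, every encoder has
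\[
\Psi_\tau(f)\ge\tau\log\E e^{u_1/\tau}\ge t+\frac Dd\log\Pr(u_1\ge t).
\]
So $\liminf\Psi_{\tau_n}(f_n)\ge c_D$. An asymptotically Gaussian sequence then has $\limsup J_{\tau_n}(f_n)\le\Lambda_0-c_D<0$, whereas $M_{d_n}(\tau_n)\ge0$.

\paragraph{The final claim.}
Sufficiency is Theorem~\ref{thm:main}. Outside the window, some subsequence has $\inf\tau_n>0$ or $d_n\tau_n\le D$. The first channel of Section~\ref{sec:ex}, with $N=\infty$ and $\lambda$ small enough, preserves detail and has both $\Lambda_0<\Lambda_*$ and $\Lambda_0<c_D$. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Apply Proposition~\ref{prop:key} with $\eps=\frac16(\gamma/32)^4$ and $h=b$. If $A\le2\delta$, the bound $\|\Sigma_f\|\le A+3\kappa$ suffices. So assume $A>2\delta$. Put $B=\Al(|a|b)$ and $m_+=\max(m_f(X),0)$, and note that $m_+\le2$.

\paragraph{Step 1: an upper bound on the weighted margin.}
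Since $Tf=Ta+Tb$, inequality \eqref{eq:point} with $W^*=W$ gives
\[
m_+\le|Ta-a|+|Tb|+\tau\,\iota(W).
\]
From $0\preceq T\preceq I$ we get $\|Ta-a\|_2^2\le\En$ and $\|T(|a|b)\|_2^2\le B$. Moreover,
\[
|a|\,Tb-T(|a|b)=\E\big[(|a(\tilde X)|-|a(\tilde Y)|)\,b(\tilde Y)\mid\tilde X\big]
\]
has $L^2$ norm at most $2\sqrt{2\En}$, because $|b|\le2$. Using Cauchy--Schwarz, $|a|\le1$ and $\tau R\le\eps^2A$,
\begin{equation}\label{eq:up}
\E[m_+|a|^2]\le\sqrt A\,\big(4\sqrt\En+\sqrt B\big)+\eps^2A .
\end{equation}

\paragraph{Step 2: a lower bound.}
We claim that
\begin{equation}\label{eq:down}
\E[m_+|a|^2]\ge\tfrac\gamma2A-3\En .
\end{equation}
If $\Pr(m_f(X)<\gamma)\le\delta$, the left side is at least $\gamma(A-\delta)\ge\gamma A/2$. Otherwise $(1-\eta_2)J\ge\gamma$, where $J=J_\tau(f)\le1$. Put $V=\E|a-\E a|^2$. Since $\Al(a)\le|\E a|^2+\eta_2V$, we have $(1-\eta_2)V\le\En$. From $|a|^2\ge\frac12|\E a|^2-|a-\E a|^2$ and $\E m_+\ge J$,
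\[
\E[m_+|a|^2]\ge\tfrac J2(A-V)-2V\ge\tfrac J2A-3V .
\]
The left side is nonnegative, so the inequality persists when the right side is multiplied by $1-\eta_2$. This proves \eqref{eq:down}.

\paragraph{Step 3: conclude.}
Combine \eqref{eq:up} and \eqref{eq:down}, using $\En\le A$ and $\eps^2\le\gamma/4$:
\[
\gamma/4\le7\sqrt{\En/A}+\sqrt{B/A}.
\]
Put $\rho=(\En/A)^2+B/A$. If $\rho\le1$, the right side is at most $8\rho^{1/4}$. In all cases, then, $\rho\ge(\gamma/32)^4=6\eps$. The left side of \eqref{eq:key} equals $\rho A$, and $14\sqrt{\kappa A}\le\eps A+49\kappa/\eps$. Hence
\[
\eps A\le\Lambda(25\kappa)-J_\tau(f)+49\kappa/\eps .
\]
Since $\|\Sigma_f\|\le A+3\kappa$ and $\kappa=\tau/\eps^2$, the theorem holds with $C_\gamma=52\eps^{-4}$. \qed

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

\paragraph{Step 1: the stationarity identity.}
Fix a unit vector $e$ and put $\zeta=e\cdot f$. The derivative of $K_f(x,y)$ along the perturbation is $2\zeta(x)\zeta(y)-(\zeta(x)^2+\zeta(y)^2)K_f(x,y)$. Stationarity says that this has the same mean under the law of $(X,Y)$ as under $Q$. Therefore
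\begin{equation}\label{eq:stat}
\gamma\,\E\zeta^2\le\E[\theta\zeta^2]=\Al(\zeta)-\E[\zeta(X)\zeta(X^-)]
\le\E\big[\zeta(X)(\zeta(X)-\zeta(X^-))\big]\le\sqrt{\tau\,\E\zeta^2\;\E_QZ^2},
\end{equation}
where $Z(x,y)=(\zeta(x)-\zeta(y))/\sqrt\tau$.

\paragraph{Step 2: compare with a symmetric law.}
Let $Q_0$ be the probability measure whose density with respect to $p\otimes p$ is proportional to
\[
\sqrt{q(x,y)q(y,x)}=\phi(x)\phi(y)\,e^{-|f(x)-f(y)|^2/(2\tau)},\qquad \phi=e^{(1-\psi_f)/(2\tau)} .
\]
The normalizing integral is at most $1$ by Cauchy--Schwarz, so $\KL(Q\|Q_0)\le H/2$. The function
\[
\Gamma(z)=\iint e^{-|f(x)-f(y)-z|^2/(2\tau)}\phi(x)\phi(y)\,p(dx)\,p(dy)
\]
has a nonnegative Fourier transform, so $\Gamma(z)\le\Gamma(0)$. Completing the square,
\[
\E_{Q_0}e^{tZ}=e^{t^2/2}\,\Gamma(t\sqrt\tau\,e)/\Gamma(0)\le e^{t^2/2}.
\]

\paragraph{Step 3: conclude.}
Averaging over $t\sim\mathcal N(0,s)$ with $0<s<1$ gives $\E_{Q_0}e^{sZ^2/2}\le(1-s)^{-1/2}$. By \eqref{eq:gibbs},
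\[
\E_QZ^2\le\frac{H-\log(1-s)}{s}\le\frac Hs+\frac1{1-s}.
\]
The infimum over $s$ is $(1+\sqrt H)^2$. Substituting in \eqref{eq:stat} gives $e^\top\Sigma_fe\le\tau(1+\sqrt H)^2/\gamma^2$ for every unit vector $e$. The bound on $\Delta_k$ follows from Lemma~\ref{lem:proj}. \qed

\end{document}
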